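\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\cqfd}{\hfill\rule{2mm}{2mm}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A short proof of domination for polynomial shrinkage estimators of a normal mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this note, shrinkage estimators of the mean of $X\sim N_p(\theta,I_p)$ whose factor is a polynomial in $1/\|X\|^2$ are compared under the balanced loss function. We start with a short proof of the theorems of Benkhaled, Terbeche and Hamdaoui that their estimators of degrees two, three and four improve successively on the James-Stein estimator. Each gain in risk is written exactly as a sum of nonnegative terms, without any use of the non-central chi-square distribution. Then we show that the statement in degree four, announced for $p>14$, is false for $p=15,16$, and we carry the argument to every degree under an explicit condition on $p$.
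\end{abstract}

\section{Introduction}

Stein \cite{s56} and James and Stein \cite{js61} showed that the maximum likelihood estimator (MLE) of a normal mean can be improved by shrinkage in dimension $p\geq3$. The James-Stein estimator can be improved in its turn. Baranchik \cite{b64} did so by taking its positive part. Li and Kuo \cite{lk82} and Guo and Pal \cite{gp92} added negative powers of $\|X\|$ to the shrinkage factor, and the latter authors obtained a sequence of successive improvements from a property of the non-central chi-square distribution; see Maruyama \cite{m07} for an account of these two papers. More recently, Maruyama and Takemura \cite{mt25,mt26} have treated other factors. They reduce the comparison with the James-Stein estimator to the point $\theta=0$ by a covariance inequality, combined with the Poisson expansion or the monotone likelihood ratio of the same distribution. All these works use quadratic loss.

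The balanced loss of Zellner \cite{z94} also takes the fit to the data into account. Under this loss, Benkhaled, Terbeche and Hamdaoui \cite{bth21} have considered polynomial factors of degrees two, three and four; see also \cite{htb21}. Their main result \cite[Theorems 3.5, 3.7 and 3.9]{bth21} is that each of these estimators dominates the preceding one. For quadratic loss, the case of degree two is already in \cite{lk82,gp92}. The proof in \cite{bth21} rests on the monotonicity of a ratio of non-central chi-square moments, which is obtained by differentiating a Poisson series and symmetrizing a double series of Gamma functions. A risk bound is then computed and optimized separately in degrees two and three, and the result in degree four is stated by analogy.

In this work, we prove this result from one integration by parts and the following observation: of two opposite points, the one closer to $\theta$ has the larger density. Both tools are classical. The first is a case of Stein's identity \cite{s81}, and the second is the reflection used in the standard proof of Baranchik's result (see \cite[Section 5.5]{lc98}). What we add is the set of identities (\ref{key}), which show that these tools suffice. We need neither the law of $\|X\|^2$ nor a comparison between different values of $\theta$, and there is no series, Gamma function, covariance inequality or optimization. The identities also show that the condition $p>14$ of \cite[Theorem 3.9]{bth21} has to be replaced by $p>16$.

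The only lemma is proved in Section 2. The first part of Section 3 deals with the James-Stein estimator. The second part contains the main result, Theorem \ref{main}, followed by two complements on which its proof does not depend. Section 4 gives a few values of the risks, and the Appendix treats the dimensions $15$ and $16$.

\section{Preliminaries}

Let $X\sim N_p(\theta,I_p)$. For integers $k\geq0$ with $p>2k$, we set
\[
M_k=E\left(\frac{1}{\|X\|^{2k}}\right)>0,
\qquad
J_k=E\left(\frac{\langle\theta,X\rangle}{\|X\|^{2k}}\right).
\]
Both integrals converge absolutely, since $\|x\|^{-s}$ is integrable near the origin of $\mathbb{R}^p$ for $s<p$.

\begin{lemma}\label{lem}
If $k\geq1$ and $p>2k$, then
\begin{itemize}
\item[i)] $J_k=M_{k-1}-(p-2k)M_k$, that is, $E\left\langle X-\theta,X/\|X\|^{2k}\right\rangle=(p-2k)M_k$;
\item[ii)] $J_k\geq0$.
\end{itemize}
\end{lemma}

\paragraph{Proof} i) For a unit vector $u$, the function $r^{p-2k}e^{-\|ru-\theta\|^2/2}$ vanishes at $r=0$ and at infinity. Its derivative therefore has integral zero:
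\[
\int_0^\infty\frac{p-2k-r^2+\langle\theta,ru\rangle}{r^{2k}}\,
e^{-\|ru-\theta\|^2/2}\,r^{p-1}\,dr=0.
\]
Integration over $u$ gives $(p-2k)M_k-M_{k-1}+J_k=0$.

ii) The function $\langle\theta,x\rangle/\|x\|^{2k}$ is odd. Where it is positive, $x$ is closer to $\theta$ than $-x$ is, so the density of $X$ is larger at $x$ than at $-x$. \cqfd

\section{Main results}

We observe $X\sim N_p(\theta,I_p)$ and estimate $\theta$. A known covariance matrix $\sigma^2I_p$ is covered by dividing the observation by $\sigma$.

\begin{definition}
For $0\leq\omega<1$, the balanced loss with target $X$ and its risk are
\[
L_\omega(\delta,\theta)=\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2,
\qquad
R_\omega(\delta,\theta)=E\,L_\omega(\delta,\theta).
\]
An estimator dominates another one if its risk is nowhere larger and somewhere smaller.
\end{definition}

For square integrable $\delta$ and $h$, expanding the squares gives
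\begin{equation}\label{expand}
R_\omega(\delta-h,\theta)-R_\omega(\delta,\theta)
=E\|h\|^2-2E\big\langle h,\ \delta-X+(1-\omega)(X-\theta)\big\rangle.
\end{equation}

\subsection{The James-Stein estimator and minimaxity}

For $p>2$, consider the estimator
\[
\delta^{(1)}=\delta_{JS}=X-(1-\omega)(p-2)\frac{X}{\|X\|^2}.
\]
If $\delta=\delta_{JS}$ and $h$ is a constant multiple of $X/\|X\|^2$, the last term of (\ref{expand}) vanishes by i) of Lemma \ref{lem}. Hence, for every real $a$,
\[
R_\omega\left(X-\frac{aX}{\|X\|^2},\theta\right)
=R_\omega(\delta_{JS},\theta)+\big(a-(1-\omega)(p-2)\big)^2M_1.
\]
Thus $\delta_{JS}$ is the best estimator of this form, and it dominates the MLE $X$. The MLE is minimax for $\omega=0$ \cite[Chapter 5]{lc98}. It remains so for every $\omega$ (compare \cite{jmp06}), because
\[
R_\omega(X+(1-\omega)g,\theta)=(1-\omega)^2R_0(X+g,\theta)+\omega(1-\omega)p
\]
for every $g=g(X)$. So $\delta_{JS}$, and every estimator that dominates it, is minimax.

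\subsection{Polynomial shrinkage estimators}

Given real constants $a_2,a_3,\dots$, consider the estimators
\begin{equation}\label{est}
\delta^{(m)}=\delta^{(m-1)}+2(1-\omega)a_m\frac{X}{\|X\|^{2m}},\qquad m\geq2.
\end{equation}
The estimators of \cite{bth21} correspond to
\begin{equation}\label{coef}
a_2=p-6,\qquad a_3=(p-10)^2,\qquad a_4=q\,(p-14),
\end{equation}
where $q=p^2-28p+188=(p-14)^2-8$.

\begin{proposition}\label{risk}
For $m\geq2$ and $p>4m-2$, we have
\begin{equation}\label{gain}
R_\omega(\delta^{(m-1)},\theta)-R_\omega(\delta^{(m)},\theta)
=4(1-\omega)^2a_m\big(a_mM_{2m-1}+2G_m\big),
\end{equation}
where
\[
G_m=(m-1)M_m-\sum_{j=2}^m a_jM_{m+j-1}.
\]
\end{proposition}

\paragraph{Proof} Apply (\ref{expand}) to $\delta=\delta^{(m)}$ and $h=2(1-\omega)a_mX/\|X\|^{2m}$, which are square integrable since $p>4m-2$. We have $E\|h\|^2=4(1-\omega)^2a_m^2M_{2m-1}$ and, by i) of Lemma \ref{lem},
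\begin{align*}
&E\left\langle\frac{X}{\|X\|^{2m}},\ \delta^{(m)}-X+(1-\omega)(X-\theta)\right\rangle\\
&\qquad=(1-\omega)\Big[-(p-2)M_m+2\sum_{j=2}^m a_jM_{m+j-1}+(p-2m)M_m\Big],
\end{align*}
which equals $-2(1-\omega)G_m$. \cqfd

\begin{theorem}\label{main}
Let $0\leq\omega<1$ and take the constants (\ref{coef}). Then, for the loss $L_\omega$,
\begin{itemize}
\item[i)] $\delta^{(2)}$ dominates $\delta_{JS}$ if $p>6$;
\item[ii)] $\delta^{(3)}$ dominates $\delta^{(2)}$ if $p>10$;
\item[iii)] $\delta^{(4)}$ dominates $\delta^{(3)}$ if $p>16$.
\end{itemize}
In each case the risk is strictly smaller at every $\theta$.
\end{theorem}

\paragraph{Proof} In each case $a_m>0$, so by (\ref{gain}) it suffices to show that $G_m\geq0$. Substituting $J_k=M_{k-1}-(p-2k)M_k$, we find
\begin{equation}\label{key}
\begin{aligned}
J_3&=M_2-(p-6)M_3&&=G_2,\\
2J_4+(p-10)J_5&=2M_3-(p-6)M_4-(p-10)^2M_5&&=G_3,\\
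3J_5+2(p-12)J_6+qJ_7&=3M_4-(p-6)M_5-(p-10)^2M_6-a_4M_7&&=G_4,
\end{aligned}
\end{equation}
where the last line uses $2(p-12)^2-q=(p-10)^2$. The left hand sides are nonnegative by ii) of Lemma \ref{lem}, since $q>0$ for $p>16$. \cqfd

The explicit bounds found in the proofs of \cite{bth21} follow as well. Indeed, $a_2M_3+G_2=M_2$, and $J_4\geq0$ gives $a_3M_5+G_3=2M_3-(p-6)M_4\geq\frac{p-10}{p-8}M_3$. So the gain (\ref{gain}) is at least $4(1-\omega)^2(p-6)M_2$ for $m=2$, and at least $4(1-\omega)^2(p-10)^3M_3/(p-8)$ for $m=3$.

In \cite[Theorem 3.9]{bth21}, part iii) is also asserted for $p=15$ and $p=16$, where $q<0$. It is false in these two dimensions, and no change of the last coefficient can repair it. The proof is in the Appendix.

\begin{proposition}\label{fail}
Let $p=15$ or $16$, and let $a_2,a_3$ be as in (\ref{coef}). There is no real value of $a_4$ for which $\delta^{(4)}$ dominates $\delta^{(3)}$.
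\end{proposition}

We now turn to an arbitrary degree. For $p>4m-2$ and $2\leq j\leq m$, put $D_{m,j}=\prod_{i=1}^{j-1}(p-2m-2i)>0$. Repeated use of Lemma \ref{lem} gives
\begin{equation}\label{iter}
M_{m+j-1}\leq M_m/D_{m,j},
\end{equation}
with equality at $\theta=0$, where every $J_k$ vanishes. Define $a_2,a_3,\dots$ successively by
\begin{equation}\label{rec}
\sum_{j=2}^m\frac{a_j}{D_{m,j}}=m-1.
\end{equation}
This means that $G_m=0$ at $\theta=0$. By (\ref{key}), the first three constants are those of (\ref{coef}).

\begin{theorem}\label{all}
Let $m\geq3$ and $p>2(m-1)^2+2$, and take the constants defined by (\ref{rec}). Then $R_\omega(\delta^{(m)},\theta)<R_\omega(\delta^{(m-1)},\theta)$ for every $\theta$.
\end{theorem}

\paragraph{Proof} The hypothesis implies $p>4m-2$, and it remains true when $m$ is lowered. As $a_2=p-6>0$, we may assume by induction that $a_2,\dots,a_{m-1}>0$. For $2\leq j\leq m-1$,
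\[
\frac{D_{m-1,j}}{D_{m,j}}=\frac{p-2m}{p-2m-2j+2}\leq\frac{p-2m}{p-4m+4}.
\]
So (\ref{rec}) in degree $m-1$ gives
\[
\sum_{j=2}^{m-1}\frac{a_j}{D_{m,j}}\leq(m-2)\frac{p-2m}{p-4m+4}<m-1,
\]
the last inequality being equivalent to $p>2(m-1)^2+2$. Hence $a_m>0$. Now (\ref{iter}) and (\ref{rec}) give $G_m\geq0$, and (\ref{gain}) is positive. \cqfd

\section{Numerical results}

At $\theta=0$ the risks can be evaluated without simulation. There $G_m=0$ and $M_k=1/\prod_{i=1}^k(p-2i)$, so that
\[
R_\omega(\delta^{(m-1)},0)-R_\omega(\delta^{(m)},0)
=\frac{4(1-\omega)^2a_m^2}{(p-2)(p-4)\cdots(p-4m+2)}.
\]
Starting from $R_0(\delta_{JS},0)=2$ and $R_0(X,0)=p$, we get Table \ref{tab}. For another weight $\omega$, an entry $r$ becomes $\omega+(1-\omega)r$, so the gains are largest at $\omega=0$.

\begin{table}[ht]
\caption{Risk ratios to the MLE at $\theta=0$, for $\omega=0$ and the constants (\ref{coef})}\label{tab}
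\centering
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$ & $\delta_{JS}$ & $\delta^{(2)}$ & $\delta^{(3)}$ & $\delta^{(4)}$\\
\hline
18 & 0.11111 & 0.09921 & 0.09497 & 0.09493\\
20 & 0.10000 & 0.09028 & 0.08614 & 0.08590\\
24 & 0.08333 & 0.07652 & 0.07291 & 0.07224\\
\hline
\end{tabular}
\end{table}

\section{Appendix}

\paragraph{Proof} (of Proposition \ref{fail}) Write $a_4=t$. The two estimators coincide if $t=0$. By Proposition \ref{risk}, the gain of $\delta^{(4)}$ over $\delta^{(3)}$ is
\[
4(1-\omega)^2\big(2tB-t^2M_7\big),\qquad B=3M_4-(p-6)M_5-(p-10)^2M_6.
\]
For $t\neq0$, it is negative wherever $tB<0$. So it suffices to show that $B$ takes both signs as $\theta$ varies.

At $\theta=0$, the last line of (\ref{key}) gives $B=q(p-14)M_7$. This is negative, since $q=-7$ for $p=15$ and $q=-4$ for $p=16$.

Now let $\rho=\|\theta\|\to\infty$. Jensen's inequality gives $M_4\geq(p+\rho^2)^{-4}$. The density of $X$ is at most $e^{-\rho^2/8}$ on the ball $\|x\|\leq\rho/2$, so for $k=5,6$,
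\[
M_k\leq\left(\frac2\rho\right)^{2k}
+e^{-\rho^2/8}\int_{\|x\|\leq\rho/2}\frac{dx}{\|x\|^{2k}}=O(\rho^{-2k}),
\]
the integral being a constant multiple of $\rho^{p-2k}$. Hence $B>0$ for large $\rho$. \cqfd

\section*{Conclusion}

We have obtained the domination theorems for polynomial shrinkage estimators from one risk formula and three linear identities in the nonnegative quantities $E(\langle\theta,X\rangle/\|X\|^{2k})$. This covers every case stated in \cite{bth21} except degree four with $p=15,16$, where the statement is false. The same lemma gives an improvement in each degree $m\geq3$ when $p>2(m-1)^2+2$. This condition is not necessary, as degree four shows, and we have not determined the exact range of dimensions for $m\geq5$.

\begin{thebibliography}{99}

\bibitem{b64} A. J. Baranchik, \emph{Multiple regression and estimation of the mean of a multivariate normal distribution}, Technical Report 51, Department of Statistics, Stanford University, 1964.

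\bibitem{bth21} A. Benkhaled, M. Terbeche and A. Hamdaoui, Polynomials shrinkage estimators of a multivariate normal mean, arXiv:2107.14021, 2021.

\bibitem{gp92} Y. Y. Guo and N. Pal, A sequence of improvements over the James-Stein estimator, \emph{J. Multivariate Anal.} 42 (1992), 302--317.

\bibitem{htb21} A. Hamdaoui, M. Terbeche and A. Benkhaled, On shrinkage estimators improving the James-Stein estimator under balanced loss function, \emph{Pak. J. Stat. Oper. Res.} 17 (2021), 711--727.

\bibitem{jmp06} M. Jafari Jozani, \'E. Marchand and A. Parsian, On estimation with weighted balanced-type loss function, \emph{Statist. Probab. Lett.} 76 (2006), 773--780.

\bibitem{js61} W. James and C. Stein, Estimation with quadratic loss, \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1 (1961), 361--379.

\bibitem{lc98} E. L. Lehmann and G. Casella, \emph{Theory of Point Estimation}, 2nd ed., Springer, New York, 1998.

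\bibitem{lk82} T. F. Li and W. H. Kuo, Generalized James-Stein estimators, \emph{Comm. Statist. Theory Methods} 11 (1982), 2249--2257.

\bibitem{m07} Y. Maruyama, Some notes on improving upon the James-Stein estimator, arXiv:math/0701206, 2007.

\bibitem{mt25} Y. Maruyama and A. Takemura, A new perspective on dominating the James-Stein estimator, arXiv:2509.17504, 2025.

\bibitem{mt26} Y. Maruyama and A. Takemura, Improving the James-Stein estimator via $q$-number shrinkage, arXiv:2609.39614, 2026.

\bibitem{s56} C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1 (1956), 197--206.

\bibitem{s81} C. Stein, Estimation of the mean of a multivariate normal distribution, \emph{Ann. Statist.} 9 (1981), 1135--1151.

\bibitem{z94} A. Zellner, Bayesian and non-Bayesian estimation using balanced loss functions, in \emph{Statistical Decision Theory and Related Topics V}, Springer, New York, 1994, 377--390.

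\end{thebibliography}
\end{document}
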